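# Reduction of Vector-Valued Criteria to Weighted Sums by Monotone Changes of Scale

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Da Cunha and Polak [1] asked when the noninferior solutions of a problem with several criteria can be obtained from a family of scalar problems. For convex problems satisfying a regularity assumption, they proved that these solutions are limits of minimizers of positively weighted sums. Without convexity this fails. However, noninferiority depends only on the order that each criterion induces, while a weighted sum also depends on the scale in which the criterion is measured. The failure may therefore be an accident of the scales.

Li [2] showed that high powers of the criteria repair it under smoothness and nondegeneracy assumptions on the noninferior front; see also Goh and Yang [3], Li and Biswal [4], and the recent work of Neussel and Stein [5]. These papers give sufficient conditions for particular transformations to succeed. We seek conditions that are necessary and sufficient when *all* strictly increasing changes of scale are allowed. The analogous question for one criterion is Fenchel's problem of convexifiability (see Kannai [6]). That two criteria behave differently from three under changes of scale is familiar in bargaining theory (see Shapley [7], Sprumont [8]).

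With two criteria and a compact set of values, suitable scales always exist. For three or more criteria we settle the question on neighborhoods of compact subsets of the regular front, which is the part of the front that is locally a hypersurface. No smoothness is assumed.

In Section I we show that suitable scales exist if and only if, in certain scales obtained by counting steps on the front, the trade-offs are bounded and one linear inequality holds. Section II identifies fronts for which the given scales can be used in this test. Section III treats polynomial problems. There, if any change of scale succeeds, a semialgebraic one does, and for rational data an algorithm decides whether one exists. Section IV exhibits an open set of problems for which no countable family of changes of scale recovers all noninferior values.

## I. NECESSARY AND SUFFICIENT CONDITIONS FOR SCALARIZATION

Let $f$ map a constraint set $A$ into $E^p$, and suppose that $Y=f(A)$ is compact. Inequalities between vectors are componentwise. Let $Y^+=\{z \mid z\ge y \text{ for some } y\in Y\}$, and let $P$ be the set of noninferior (minimal) points of $Y$. For $y\in E^p$ write $y'=(y_1,\dots,y_{p-1})$.

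**1. Definition.** *A rescaling is a map $\varphi(y)=(\varphi_1(y_1),\dots,\varphi_p(y_p))$, where each $\varphi_i:E^1\to E^1$ is strictly increasing, but not necessarily continuous. Let $M_\varphi$ be the set of points that minimize $\sum_i\lambda_i\varphi_i(y_i)$ over $Y$ for some weights $\lambda_i>0$. We say that $\varphi$ scalarizes a set $V$ if $V\subset M_\varphi$.*

Always $M_\varphi\subset P$, and every decision with value in $M_\varphi$ solves one of the scalar problems. Formulas for rescalings will be given on a bounded interval containing all coordinates of points of $Y$, and are to be extended affinely.

**2. Remark.** Let $p=2$, and let $R$ exceed all these coordinates. Put
$$\varphi_1(t)=t-\min\big(\{y_2\mid y\in Y,\ y_1\le t\}\cup\{R\}\big),$$
and define $\varphi_2$ symmetrically. Then $\varphi_1(y_1)+\varphi_2(y_2)$ vanishes on $P$, and hence is nonnegative on $Y$. Thus $M_\varphi=P$. **From now on $p\ge3$.**

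**3. Definition.** *The regular front $S$ is the interior of $P$ relative to the boundary of $Y^+$. A compact set $K\subset S$ is scalarizable if some rescaling scalarizes a neighborhood of $K$ in $S$.*

Let $\hat y\in S$ and fix an index $k$. For small $\epsilon>0$, the point $\hat y-\epsilon e_k$ lies outside $Y^+$, and $\hat y+\epsilon e_k$ lies in its interior. Each nearby segment parallel to $e_k$ therefore meets the boundary, and it does so only once, since points of $P$ are incomparable. Hence, near $\hat y$, the set $S$ is the graph and $Y^+$ is the epigraph of a continuous function $y_k=h(x)$ on an open box $Q$. This function is strictly decreasing in each variable. We call it a *chart in direction $k$*, and write $y(x)$ for the point of $S$ over $x$. The direction is $p$ unless another is named.

We say that $S$ is *convex at* $\hat y$ if a small chart at $\hat y$ is a convex function. It has *bounded trade-offs at* $\hat y$ if a small chart satisfies, for some $0<c\le1$,
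$$c\le \frac{h(x)-h(x+te_i)}{t}\le \frac1c\qquad (x,\ x+te_i\in Q,\ t>0).\tag{4}$$
Neither property depends on the direction. The first says that $Y^+$ is locally convex. The second is equivalent, by changing one variable at a time, to an estimate $\max_i(z_i-y_i)\ge c'\|z-y\|$ for $y,z\in S$ near $\hat y$.

For $a,b\in Q$ put
$$\gamma(a,b)=h\Big(\frac{a+b}2\Big)-\frac{h(a)+h(b)}2 .$$
Let $\tau_i(a,b;t)$ be the distance from $t$ to the complement of the interval with endpoints $y_i(a)$ and $y_i(b)$. Thus $\gamma$ is the gain obtained by tossing a coin between two noninferior values, and $\tau_i$ measures the resulting spread of criterion $i$ across the level $t$.

**5. Definition.** *The front satisfies the mixing inequality at $\hat y$ if there are a chart at $\hat y$ and a constant $C$ such that*
$$\sum_{l}\gamma(a^l,b^l)\le C\max_{1\le i\le p}\ \max_t\ \sum_l\tau_i(a^l,b^l;t)\tag{6}$$
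*for every finite list of pairs $a^l,b^l\in Q$, repetitions being allowed.*

This condition depends on the scales. To find scales in which it is decisive, we use the standard sequences of measurement theory [9]. Take distinct indices $i,j,k$ and a chart in direction $k$. Freezing all variables except $r=y_i$ and $s=y_j$ gives a function $g(r,s)$, which we call a *section*. Fix a segment $[\alpha,\beta]\times\{t\}$ in its domain. For $s>t$ close to $t$, the rule
$$r_0=\alpha,\qquad g(r_{n+1},t)=g(r_n,s)$$
defines an increasing sequence that passes $\beta$ after finitely many steps. Let $N_s(r)$ be the number of its terms in $[\alpha,r)$. These counts are unaffected by continuous rescalings.

**7. Definition.** *Suppose that $N_s(r)/N_s(\beta)$ converges, as $s\downarrow t$, to a continuous strictly increasing function on $[\alpha,\beta]$. This function, extended by constants, is a standard scale for criterion $i$ on $(\alpha,\beta)$. A standard rescaling for $K$ is a rescaling $\sigma$ in which each $\sigma_i$ is the sum of*

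(i) *finitely many standard scales for criterion $i$, whose open intervals cover the $i$th projection of $K$, and*

(ii) *a primitive of the indicator function of the complement of the union of these intervals.*

The term (ii) serves only to make $\sigma_i$ a homeomorphism of the line.

**8. Theorem.** *Let $p\ge3$. A compact set $K\subset S$ is scalarizable if and only if there is a standard rescaling $\sigma$ for $K$ such that $\sigma(S)$ has bounded trade-offs and satisfies the mixing inequality at every point of $\sigma(K)$.*

The proof requires five lemmas. The first is a form of Li's device [2].

**9. Lemma.** *If $S$ is convex at every point of $K$, then $\varphi_i(t)=(t+B)^N$ scalarizes a neighborhood of $K$ for suitable $B$ and all large $N$.*

*Proof.* Translate so that $Y\subset[1,R]^p$, and take a small compact neighborhood $K'$ of $K$ in $S$. Subgradients in finitely many charts give constants $r,c>0$ with the following property. Each $y\in K'$ has weights $\lambda_i\ge c$, of sum one, such that $\langle\lambda,z-y\rangle\ge0$ whenever $z\in Y$ and $\|z-y\|<r$. For these $z$, Bernoulli's inequality gives
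$$\sum_i\lambda_iy_i\big((z_i/y_i)^N-1\big)\ge N\langle\lambda,z-y\rangle\ge0 .$$
By compactness and noninferiority, there is $\eta>0$ such that $\max_i(z_i-y_i)\ge\eta$ whenever $y\in K'$, $z\in Y$ and $\|z-y\|\ge r$. For such pairs the same sum is at least $c(1+\eta/R)^N-R$, which is positive for large $N$. Q.E.D.

**10. Lemma.** *Suppose that $S$ has bounded trade-offs on $K$. Suppose also that, for some finite set $T$, it is convex at every point near $K$ that has no coordinate in $T$. Then there is a convex piecewise linear rescaling $\varphi$ such that $\varphi(S)$ is convex at every point of $\varphi(K)$.*

*Proof.* We treat the coordinates in turn. Assume convexity at the points near $K$ with $y_j\notin T$ for all $j\ge i$. We rescale coordinate $i$ so as to obtain convexity at those with $y_j\notin T$ for all $j>i$.

Cover $K$ by finitely many charts in a direction $k\ne i$, with a common constant $c$ in (4). Let the slope of $\varphi_i$ be multiplied by $c^{-2}$ at each point of $T$. Only points with $y_i\in T$ need attention. At such a point we may normalize the left slope of $\varphi_i$ to be one.

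On a small box, the new chart $H$ is convex on each side of the hyperplane where the slope changes. By continuity it is convex on that hyperplane as well. Its slopes in coordinate $i$ are at most $-c$ on the left and at least $-c$ on the right. Let $x$ lie on the hyperplane, let $v$ be small with $v_i>0$, and put $v^0=v-v_ie_i$. Then
$$H(x+v)+H(x-v)\ge H(x+v^0)-cv_i+H(x-v^0)+cv_i\ge2H(x).$$
So the one-sided derivatives along any line crossing the hyperplane are in increasing order, and $H$ is convex. Trade-offs remain bounded, so the induction continues. Q.E.D.

**11. Lemma.** *Suppose that $S$ has bounded trade-offs and satisfies the mixing inequality at every point of $K$. Then a rescaling with convex bi-Lipschitz components scalarizes a neighborhood of $K$.*

*Proof.* We first show that a chart satisfying (6) admits finite nonnegative measures $\mu_i$ with
$$\gamma(a,b)\le\sum_i\int\tau_i(a,b;t)\,d\mu_i(t)\qquad\text{for all }a,b\in Q.\tag{12}$$
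Let $I$ be a compact interval containing all coordinates concerned. By repetition and continuity, (6) remains true with nonnegative weights on the pairs. For a finite set of pairs, the minimax theorem then gives a probability measure $\nu$ on $\{1,\dots,p\}\times I$ such that $\gamma\le C\int\tau\,d\nu$ for each pair. Each of these conditions is weakly closed, so by compactness one $\nu$ serves for all pairs. This gives (12).

Cover $K$ by finitely many charts satisfying (4) and (12). By adding measures, we may take $c$ and the $\mu_i$ to be the same in all of them. Put $\kappa=2e/c$, and define $\varphi_i$ by
$$\varphi_i'(t)=\exp\big(\kappa\,\mu_i((-\infty,t])\big).$$
This amounts to prescribing Pratt's index $\varphi_i''/\varphi_i'$ [10].

For $a,b$ in one chart, put
$$m=\tfrac12\big(y(a)+y(b)\big),\qquad w=\tfrac12\big(\varphi(y(a))+\varphi(y(b))\big),\qquad n=\varphi^{-1}(w).$$
Integration by parts gives
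$$w_i-\varphi_i(m_i)=\tfrac12\int\tau_i(a,b;t)\,d\varphi_i'(t).\tag{13}$$
Suppose that, for each $i$, the open interval between $y_i(a)$ and $y_i(b)$ has $\mu_i$-measure at most $1/\kappa$. On this interval, $\sup\varphi_i'\le e\inf\varphi_i'$ and $d\varphi_i'\ge\kappa(\inf\varphi_i')\,d\mu_i$. So (13) yields $n_i-m_i\ge c^{-1}\int\tau_i\,d\mu_i$. By (4) and (12),
$$h(n')-n_p\le\gamma(a,b)-c\sum_{i=1}^p(n_i-m_i)\le0 .$$
This is the midpoint convexity inequality for the rescaled chart.

The supposition holds for all pairs near a point $y$, unless $\mu_i(\{y_i\})\ge1/\kappa$ for some $i$. There are only finitely many such atoms. Lemma 10, followed by Lemma 9, completes the proof. Q.E.D.

Call a monotone function on an interval *admissible* if it is bi-Lipschitz and its derivative agrees almost everywhere with a function of bounded variation. Compositions and inverses of admissible functions are admissible.

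**14. Lemma.** *Suppose that $\varphi$ scalarizes an open subset $V$ of $S$, and let $\hat y\in V$.*

(i) *Each $\varphi_i$ is continuous near $\hat y_i$. The rescaling carries every sufficiently small chart $h$ at $\hat y$, in any direction, into a convex function $H$ satisfying (4).*

(ii) *If each $\varphi_i$ is admissible near $\hat y_i$, then $S$ has bounded trade-offs and satisfies the mixing inequality at $\hat y$.*

*Proof.* (i) Suppose, for instance, that $\varphi_1$ has a jump $\delta>0$ at $y_1$, where $y\in V$. By varying $y_2$ and $y_p$ within $V$, we may arrange that $\varphi_p$ is continuous at $y_p$. Let $z(t)=y(y'+te_1)$, and let $\rho(t)=\lambda_1/\lambda_p$, where $\lambda$ is a weight vector for $z(t)$. Comparison with $z(-t)$ gives
$$\rho(t)\delta\le\varphi_p(z_p(-t))-\varphi_p(z_p(t))\to0\qquad(t\downarrow0).$$
Comparison with a fixed point $z(t_0)$, $t_0>0$, shows that $\rho(t)$ is bounded away from zero. This contradiction proves continuity.

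Thus $H$ is defined on an open box. At each point it has an affine minorant touching its graph, so it is convex. Since $H$ is strictly decreasing in each variable, its subgradients over a compact subbox form a compact subset of the open negative orthant. This gives (4).

(ii) Bi-Lipschitz rescalings preserve bounded trade-offs. With $m,w$ as above, convexity gives $H(w')\le w_p$. If $\gamma(a,b)>0$, then for suitable positive constants,
$$c_1\gamma(a,b)\le\varphi_p(h(m'))-\varphi_p(m_p)=H(\varphi(m)')-\varphi_p(m_p)\le C_1\sum_i|w_i-\varphi_i(m_i)| .$$
Formula (13) holds for admissible functions. Hence (12) holds with $\mu_i$ a multiple of the variation measure of $\varphi_i'$ near $\hat y_i$. Summing (12) over a list of pairs gives (6). Q.E.D.

**15. Lemma.** *Suppose that a section $g$ satisfies (4) and is differentiable at $(r,t)$ for almost every $r\in[\alpha,\beta]$. Then the standard scale exists and is a positive multiple of*
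$$r\mapsto\int_\alpha^r\frac{g_r(u,t)}{g_s(u,t)}\,du .\tag{16}$$

*Proof.* The steps $r_{n+1}-r_n$ lie between $c^2(s-t)$ and $c^{-2}(s-t)$. Put $R_s(r)=(s-t)/(r_{n+1}-r_n)$ for $r\in[r_n,r_{n+1})$. If $g$ is differentiable at $(r,t)$, the equation defining this step gives
$$g_r(r,t)(r_{n+1}-r_n)-g_s(r,t)(s-t)=o(s-t).$$
So $R_s\to g_r/g_s$ boundedly almost everywhere. Finally, $\int_\alpha^rR_s=(s-t)(N_s(r)+O(1))$. Q.E.D.

*Proof of Theorem 8.* Sufficiency is Lemma 11 applied to $\sigma(Y)$.

Conversely, let $\varphi$ scalarize a neighborhood of $K$. Given $\hat y\in K$ and $i$, choose a small section at $\hat y$ whose first variable is $y_i$. By Lemma 14(i), $\varphi$ carries it into a convex function $G$ satisfying (4). The gradient of a convex function has locally bounded variation, and hence has bounded variation along compact segments of almost every coordinate line [11]. Choose such a line on which $G$ is also differentiable almost everywhere.

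Apply Lemma 15 to $G$. Since the counts are invariant, we obtain a standard scale $\chi$ for the original front, on an interval about $\hat y_i$, such that $\chi\circ\varphi_i^{-1}$ is admissible on the image of that interval.

Finitely many such intervals cover each projection of $K$. For the resulting standard rescaling $\sigma$, each $\sigma_i\circ\varphi_i^{-1}$ is admissible near every point of the $i$th projection of $\varphi(K)$. Lemma 14(ii), applied to $\sigma(Y)$ and $\varphi\circ\sigma^{-1}$, finishes the proof. Q.E.D.

## II. REDUCTION TO THE GIVEN SCALES

The third criterion forces every successful rescaling to be regular.

**17. Lemma.** *If $S$ has bounded trade-offs at $\hat y$ and $\varphi$ scalarizes a neighborhood of $\hat y$, then each $\varphi_i$ is bi-Lipschitz near $\hat y_i$.*

*Proof.* A small section $g$ and its image $G$ both satisfy (4), and
$$\varphi_k(g(r,s))=G(\varphi_i(r),\varphi_j(s)).$$
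Choose $z$, interior to the range of $g(\hat y_i,\cdot)$, at which $\varphi_k$ has a finite derivative. For every $r$ near $\hat y_i$ there is an $s$ with $g(r,s)=z$. Therefore
$$\limsup_{u\to r}\frac{|\varphi_i(u)-\varphi_i(r)|}{|u-r|}\le c^{-2}\varphi_k'(z).$$
The bound is independent of $r$, so $\varphi_i$ is Lipschitz. Exchanging $g$ and $G$ gives the same for its inverse. Q.E.D.

**18. Remark.** Suppose that $K$ is scalarizable and has bounded trade-offs. By Lemma 17, successful rescalings preserve null sets near its projections. The scales in Theorem 8 may therefore be computed from (16), using any sections sufficiently close to $K$ and almost any values of $t$.

**19. Theorem.** *Suppose that $S$ has bounded trade-offs on the compact set $K\subset S$. Suppose also that, near each point of $K$, the chart $h$ is a difference of convex functions or is semialgebraic. Then the following are equivalent:*

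(i) *$K$ is scalarizable;*

(ii) *the mixing inequality holds at every point of $K$ in the given scales;*

(iii) *a rescaling with convex bi-Lipschitz components scalarizes a neighborhood of $K$.*

*Proof.* By Lemmas 11 and 14, it suffices to show that a rescaling $\varphi$ which scalarizes a neighborhood of $\hat y\in K$ has admissible components near $\hat y$.

For $i<p$, take a section with $k=p$. Under either hypothesis on $h$, the function (16) is admissible for almost every $t$. In the semialgebraic case this holds because bounded semialgebraic functions of one variable have bounded variation. By Lemma 17, we can choose $t$ so that the corresponding function for the convex section $G$ is admissible too. Then one standard scale $\chi$ has both $\chi$ and $\chi\circ\varphi_i^{-1}$ admissible. Hence $\varphi_i$ is admissible.

Finally, the identity $\varphi_p(g(r,\hat y_j))=G(\varphi_i(r),\varphi_j(\hat y_j))$ expresses $\varphi_p$ through admissible functions and their inverses. Q.E.D.

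## III. APPLICATIONS TO POLYNOMIAL PROGRAMMING

In this section $Y$ is compact and semialgebraic. This is so when $f$ is polynomial and $A$ is a compact set defined by polynomial equations and inequalities. We use the elementary properties of semialgebraic sets found in [12].

The whole of $S$ is the graph of one semialgebraic function $h$ on a bounded open set. Where trade-offs are bounded, $h$ has finite directional derivatives $h'(x;v)$. Call $y(x)$ *re-entrant* if $h'(x;v)+h'(x;-v)<0$ for some $v$. At a point of differentiability we extend a vector $v\in E^{p-1}$ by the component $v_p=\langle\nabla h(x),v\rangle$.

**20. Theorem.** *Let $Y$ be semialgebraic, and let $S$ have bounded trade-offs on the compact set $K\subset S$. Then $K$ is scalarizable if and only if, for every $\hat y\in K$,*

(i) *each re-entrant point $y$ near $\hat y$ has $y_i=\hat y_i$ for some $i$, and*

(ii) *there are $C$ and $0<\theta<1$ such that, for almost all $x$ near $\hat y'$ and all $v$,*
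$$D^2h(x)(v,v)\ge-C\sum_{i=1}^p|y_i(x)-\hat y_i|^{\theta-1}v_i^2 .\tag{21}$$

*In that case a continuous semialgebraic rescaling scalarizes a neighborhood of $K$.*

The main step is to replace arbitrary integrable bounds on the curvature by powers. Let $W$ be the set of pairs $(x,v)$ such that $h$ is $C^2$ near $x$, $\|v\|<1$, $D^2h(x)(v,v)<0$, and $v_1\cdots v_p\ne0$. It is a bounded open semialgebraic subset of $E^d$, where $d=2p-2$. On $W$ put
$$A_i=-D^2h(x)(v,v)/v_i^2>0 .$$

**22. Definition.** *A monomial cell at $\hat y$ is an injective semialgebraic $C^1$ map from a cube $(0,\delta)^d$, $\delta<1$, into $W$, with the following property. There are a constant $C$, nonzero vectors $\alpha_i$ of nonnegative integers, integer vectors $\beta_i$, and indices $j(i)$ such that, as functions of $s\in(0,\delta)^d$,*
$$\frac1C\le\frac{|y_i-\hat y_i|}{s^{\alpha_i}}\le C,\qquad \frac1C\le A_i\,s^{\beta_i}\le C,\qquad \Big|s_{j(i)}\frac{\partial y_i}{\partial s_{j(i)}}\Big|\ge\frac{s^{\alpha_i}}C\tag{23}$$
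*for all $i$. The cell is bad if for every $\theta>0$ there is $u\in(0,\infty)^d$ with $\langle\beta_i,u\rangle>(1-\theta)\langle\alpha_i,u\rangle$ for all $i$.*

*Proof of Theorem 20.* Suppose that $K$ is scalarizable. By Theorem 19 and the proof of Lemma 11, inequality (12) holds near $\hat y$. We apply it to the pairs $x\pm\epsilon v$ and let $\epsilon\downarrow0$.

At a re-entrant point, the left side has order $\epsilon$ for a suitable $v$. The right side is $o(\epsilon)$ unless some $\mu_i$ has an atom at $y_i(x)$. So the re-entrant points lie in countably many hyperplanes $y_i=t$. They form a semialgebraic set, which is a finite union of connected analytic manifolds. By Baire's theorem and analytic continuation, each manifold lies in one of the hyperplanes. Thus finitely many hyperplanes suffice, and (i) follows.

Let $a_i$ be twice the density of the absolutely continuous part of $\mu_i$. For almost every $x$, the function $h$ is $C^2$ near $x$, and the distribution function of each $\mu_i$ is differentiable at $y_i(x)$. The terms of order $\epsilon^2$ then give $-D^2h(x)(v,v)\le\sum_ia_i(y_i(x))v_i^2$. Hence
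$$\sum_i\frac{a_i(y_i)}{A_i}\ge1\quad\text{almost everywhere on the part of }W\text{ where }y\text{ is near }\hat y,\tag{24}$$
with nonnegative integrable $a_i$. In the appendix we prove that (24) excludes bad cells at $\hat y$, and that their absence implies (ii).

Conversely, assume (i) and (ii). A finite cover of $K$ gives a finite set $T$, a rational $\theta\in(0,1)$, and constants $C,c$ with the following properties near $K$. Inequality (4) holds locally, every re-entrant point has a coordinate in $T$, and (21) holds with $\operatorname{dist}(y_i,T)$ in place of $|y_i-\hat y_i|$. Put
$$\psi(t)=t+B+\epsilon\sum_{t_0\in T}|t-t_0|^{1+\theta/2},\qquad \varphi_i=\psi^N,$$
where $B$ and $\epsilon>0$ make $\psi\ge1$ and $\psi'\ge\frac12$ on the interval concerned. Off $T$, for a sufficiently large integer $N$,
$$\varphi_i''/\varphi_i'\ge c_1\operatorname{dist}(t,T)^{\theta/2-1}+c_2(N-1)\ge(C/c)\operatorname{dist}(t,T)^{\theta-1}.$$
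Let $H$ be the rescaled chart, and put $\bar v_i=\varphi_i'v_i$ for $i<p$. Two differentiations give
$$\frac{D^2H(\bar v,\bar v)}{\varphi_p'}=D^2h(v,v)+\sum_{i<p}\Big|\frac{\partial h}{\partial x_i}\Big|\frac{\varphi_i''}{\varphi_i'}v_i^2+\frac{\varphi_p''}{\varphi_p'}v_p^2 .\tag{25}$$

Consider a small box about the image of a point near $K$ with no coordinate in $T$. On this box $H$ is $C^2$ with nonnegative Hessian outside a semialgebraic null set. Almost every line meets that set in finitely many points. Moreover, $H$ has no re-entrant points there, because $H'(\cdot\,;\bar v)=\varphi_p'h'(\cdot\,;v)$. So $H$ is convex on almost every line, and therefore convex. Lemmas 10 and 9 now apply, and both use semialgebraic rescalings. Q.E.D.

**26. Examples.** Let $Y$ be the graph of $h(x)=-4x_1-4x_2-q(x)$ over $[-\frac12,\frac12]^2$, and let $K=\{0\}$. The norm is Euclidean.

(a) If $q=\|x\|^{3/2}$, then $K$ is scalarizable, since (21) holds with $\theta=\frac12$. By (25), no $C^2$ rescaling with positive derivatives succeeds.

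(b) If $q=|x_1-x_2|^{3/2}$, the front is again continuously differentiable. But (21) fails near the diagonal, so $K$ is not scalarizable.

(c) If $q=\|x\|$, the only singular point is the origin. Yet $K$ is not scalarizable, because $D^2h(v,v)=-\sqrt2/t$ at $x=(t,t)$, $v=(1,-1)$, $t>0$.

We now remove the assumption on trade-offs. Let $S_0$ be the set of points of $S$ at which they are bounded. The set $S\setminus S_0$ is semialgebraic of dimension at most $p-2$, since $h$ is generically $C^1$ with nonzero partial derivatives. Let $V_\epsilon$ be the open $\epsilon$-neighborhood of $K$ in $S$.

For each $i$ fix an index $k\neq i$, and let $t$ belong to the $i$th projection of $K$. Call $y\in V_\epsilon$ an *$\epsilon$-witness* for $(i,t)$ if $y_i=t$ and $y_k$ is the $k$th coordinate of some point of $V_\epsilon\cap S_0$. Witnesses exist: varying a third coordinate with $y_i$ fixed makes $y_k$ sweep out an interval, and $S_0$ is dense. Along the curve in $S$ through $y$ on which only coordinates $i$ and $k$ vary, the negative of coordinate $k$ is an increasing function $g_y$ of coordinate $i$.

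**27. Lemma.** *There is a semialgebraic rescaling $\sigma$, whose components are homeomorphisms of the line, with the following property:*

(∗) *for all $i,t$ as above and all $\epsilon>0$, there is an $\epsilon$-witness $y$ such that $\sigma_i\circ g_y^{-1}$ is bi-Lipschitz near $g_y(t)$.*

*If $\sigma$ is any such rescaling and $K$ is scalarizable, then $\sigma(S)$ has bounded trade-offs on $\sigma(K)$.*

*Proof.* By dimension, $S_0$ is dense in $S\cap\{y_i=t\}$ for all but finitely many $t$. For these $t$ we can choose witnesses in $S_0$, and then $g_y$ is bi-Lipschitz near $t$.

Let $t$ be exceptional. The functions $g_y$ satisfy polynomial equations of bounded degree. Hence the leading exponents of the left and right Puiseux expansions of $g_y-g_y(t)$ range over a finite set of positive rationals. One pair $(e_-,e_+)$ occurs for arbitrarily small $\epsilon$. Take $\sigma_i(r)=\sigma_i(t)\pm|r-t|^{e_\pm}$ on the two sides of each exceptional $t$, and piecewise linear elsewhere. Comparison of derivatives gives (∗).

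Now let $\varphi$ scalarize $V_\epsilon$, and let $y$ be the witness in (∗). By Lemma 17, $\varphi_k$ is bi-Lipschitz near $y_k$. By Lemma 14(i), $\varphi_i\circ g_y^{-1}$ is then locally bi-Lipschitz. So $\varphi_i\circ\sigma_i^{-1}$ is bi-Lipschitz near $\sigma_i(t)$. The bounds (4) for the charts $H$ therefore pass to $\sigma(S)$. Q.E.D.

**28. Theorem.** *Let $p\ge3$, let $Y$ be compact and semialgebraic, and let $K\subset S$ be compact.*

(i) *If any rescaling scalarizes a neighborhood of $K$, then a continuous semialgebraic rescaling scalarizes a neighborhood of $K$.*

(ii) *There is an algorithm which, given semialgebraic descriptions of such sets $Y$ and $K$ with rational coefficients, decides whether $K$ is scalarizable.*

*Proof.* For (i), apply Theorem 20 to $\sigma(Y)$, with $\sigma$ from Lemma 27.

For (ii), Lemma 27, the proof of Theorem 20, and the appendix show that $K$ fails to be scalarizable exactly when there is a $\sigma$ as in Lemma 27 for which one of the following occurs at some point of $\sigma(K)$:

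(a) trade-offs are not bounded;

(b) trade-offs are bounded, but condition (i) of Theorem 20 fails;

(c) there is a bad monomial cell.

Fix $n$. Restrict $\sigma$ and the cell to graphs described by at most $n$ polynomials of degree at most $n$, and restrict the exponents in (23) to absolute value at most $n$. The condition just stated becomes a first-order sentence over the real field, in which the coefficients of these polynomials are quantified variables. The same is true of the assertion that a rescaling of this complexity scalarizes a neighborhood of $K$.

Both sentences are decidable by Tarski's theorem [13]. Test them for $n=1,2,\dots$. By (i) and the preceding equivalence, exactly one of them eventually becomes true. Q.E.D.

## IV. APPLICATIONS TO OPTIMAL CONTROL

Directional convexity yields the maximum principle in [1], but it does not yield scalarization in any scales. Consider the two-stage system
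$$\xi_0=0,\qquad \xi_1=\xi_0+u_1-u_2,\qquad \xi_2=\xi_1,$$
with controls $u\in[-1,1]^{p-1}$ at the first stage and $w\in[-1,1]$ at the second. Let the stage costs be $(u,-2\sum u_i)$ and $(0,\,w\xi_1+2(1-w^2))$. For each state, the set of pairs of cost and state increment is convex at both stages. The total cost is
$$f(u,w)=\Big(u,\ -2\sum_iu_i+w(u_1-u_2)+2(1-w^2)\Big),\tag{29}$$
and its front is the graph of $h(u)=-2\sum u_i-|u_1-u_2|$.

**30. Theorem.** *Let $p\ge3$, and let $\tilde f:[-1,1]^p\to E^p$ be sufficiently close to (29) in the $C^1$ norm. Then, for every countable family of rescalings, some noninferior value of $\tilde f$ belongs to none of the corresponding sets $M_\varphi$.*

*Proof.* For $x\in(-\frac12,\frac12)^{p-1}$, the equations $\tilde f_i(u,w)=x_i$, $i<p$, determine $u$. The last criterion becomes a function $G(x,w)$ that is $C^1$-close to $f_p(x,w)$. It decreases with $|w|$ for $|w|\ge\frac12$, and for $|w|\le\frac12$ it exceeds its smaller endpoint value. Its minimum in $w$ is therefore $\tilde h(x)=\min\{G(x,1),G(x,-1)\}$.

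For $x$ near zero, $(x,\tilde h(x))$ is noninferior. Indeed, $\tilde h$ is strictly decreasing in each variable, and an attainable $z$ with $z'\le x$ and some $z_i\le-\frac12$, $i<p$, has $z_p>\frac14$.

The equation $G(x,1)=G(x,-1)$ defines an arc $x=(t,s(t),0,\dots,0)$ near zero, with $0.9\le s'\le1.1$. Let $y(t)$ be the noninferior value over it. The derivative of $G(\cdot,-1)$ along $e_1-2e_2$ is close to $-1$, and so is that of $G(\cdot,1)$ along $e_2-2e_1$. Hence $y(t)+a(e_1-2e_2)$ and $y(t)+a(e_2-2e_1)$ lie in $Y^+$ for all small $a>0$, uniformly in $t$.

If $y(t)\in M_\varphi$ with weights satisfying $2^n\le\lambda_1/\lambda_2\le2^{n+1}$, it follows that, with $s=s(t)$,
$$\varphi_2(s)-\varphi_2(s-2a)\le2^{n+1}\big(\varphi_1(t+a)-\varphi_1(t)\big),$$
$$2^n\big(\varphi_1(t)-\varphi_1(t-2a)\big)\le\varphi_2(s+a)-\varphi_2(s).$$

Suppose that countably many sets $M_\varphi$ cover the arc. By Baire's theorem, for some $\varphi$ and some integer $n$, these inequalities hold on a dense subset of an interval $J$. For each $a$ they then hold at all but countably many $t\in J$. Shrink $J$ so that $\varphi_1$ and $\varphi_2\circ s$ are continuous at its endpoints, and let $m_1,m_2>0$ be their increments over $J$. Integrate over $J$, divide by $a$, and let $a\downarrow0$. This gives
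$$2m_2/1.1\le2^{n+1}m_1\le m_2/0.9,$$
which is impossible. Q.E.D.

Approximate scalarization of (29) is possible, but requires extreme scales. Define the *distortion* of $\varphi$ as the largest, over $i$, of the ratio between the supremum and the infimum of the difference quotients of $\varphi_i$ on the range of $f_i$.

**31. Theorem.** *For the problem (29), let $D(\epsilon)$ be the infimum of the distortions of rescalings for which every noninferior value lies within $\epsilon$ of $M_\varphi$ in the maximum norm. There are $c,C>0$, depending only on $p$, such that $e^{c/\epsilon}\le D(\epsilon)\le e^{C/\epsilon}$ for small $\epsilon$.*

*Proof.* For $y\in P$, a minimizer $z$ of $\sum_ie^{N(z_i-y_i)}$ over $Y$ satisfies $z_i\le y_i+(\log p)/N$. Since (4) holds on the whole front, $\|z-y\|=O(1/N)$. The rescaling $\varphi_i(t)=e^{Nt}$ thus gives the upper bound.

For the lower bound put $t_n=2p\epsilon n$, and suppose $|t_n|\le\frac12$. Choose $y\in M_\varphi$ within $\epsilon$ of the point of $P$ over $(t_n+\epsilon,t_n+\epsilon,0,\dots,0)$. Then $y_1,y_2\ge t_n$ and $y_p\ge-4t_n-5\epsilon$. Replacing $(y_1,y_2)$ by $(t_{n+1},t_{n-2})$ gives a point $z$ with $h(z')\le-4t_n-6\epsilon$, so $z\in Y^+$. Consequently
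$$\lambda_1\big(\varphi_1(t_{n+1})-\varphi_1(t_n)\big)\ge\lambda_2\big(\varphi_2(t_n)-\varphi_2(t_{n-2})\big).$$
The same holds with the indices 1 and 2 exchanged. Put $q_n=\prod_{i=1}^2(\varphi_i(t_n)-\varphi_i(t_{n-1}))$. Multiplying the two inequalities gives $q_{n+1}\ge q_n+q_{n-1}$. So $q_n$ grows exponentially over about $1/(2p\epsilon)$ steps, while every ratio $q_n/q_l$ is at most the square of the distortion. Q.E.D.

## CONCLUSION

For compact subsets of the regular front, we have determined when a change of scales makes weighted sums exact on a neighborhood. In standard scales, the trade-offs must be bounded, and the gain from mixing noninferior values must be controlled by the spread produced in the separate criteria. For polynomial problems the condition is effective, and semialgebraic scales accomplish everything that arbitrary monotone scales can.

These results do not cover noninferior points outside the regular front, or the existence of a single rescaling for all of a noncompact regular front. We have given no bound on the running time of the algorithm.

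## APPENDIX

We prove the two facts used in Theorem 20.

**A1. Lemma.** *If (24) holds with nonnegative integrable $a_i$, then no monomial cell at $\hat y$ is bad.*

*Proof.* Shrink the cube so that (24) applies on its image. An injective semialgebraic $C^1$ map between sets of the same dimension has an invertible derivative almost everywhere, so (24) holds almost everywhere on the cube. Put
$$\omega(\rho)=\sum_i\int_{|t-\hat y_i|\le\rho}a_i(t)\,dt,$$
which tends to zero with $\rho$.

For $r\in(0,\delta)^d$ consider the box $\prod_j[r_j/2,r_j]$. On each line in direction $j(i)$, use $y_i$ as the variable of integration. By (23), the mean of $a_i(y_i)$ over the box is at most $C_1r^{-\alpha_i}\omega(Cr^{\alpha_i})$. Averaging (24) therefore gives
$$\sum_iF_i(r)\ge c_1>0\quad\text{for all }r,\qquad\text{where }F_i(r)=r^{\beta_i-\alpha_i}\,\omega(Cr^{\alpha_i}).\tag{A2}$$

Suppose that the cell is bad. For $n\ge2$ choose $u^n\in(0,\infty)^d$ with $\langle\beta_i,u^n\rangle>(1-1/n)\langle\alpha_i,u^n\rangle>0$ for all $i$. We claim that, for every index set $I$ and every $\eta>0$, some $r$ has $F_i(r)<\eta$ for all $i\in I$. This will contradict (A2).

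The claim is trivial for empty $I$, and we argue by induction on its size. Normalize $u^n$ so that $\sum_{i\in I}\langle\alpha_i+\beta_i,u^n\rangle=1$. The vectors $(\langle\alpha_i,u^n\rangle,\langle\beta_i,u^n\rangle)_{i\in I}$ have a convergent subsequence. A linear image of the closed orthant is closed, so there is $u\ge0$ such that
$$\langle\beta_i,u\rangle\ge\langle\alpha_i,u\rangle\ge0\qquad(i\in I),$$
and $I'=\{i\in I\mid\langle\beta_i,u\rangle=0\}$ is a proper subset of $I$.

Choose $r$ for $I'$ by induction, replace each $r_j$ by $r_je^{-tu_j}$, and let $t\to\infty$. For $i\in I'$, the value of $F_i$ does not change. For $i\in I\setminus I'$, neither factor of $F_i$ increases. The second factor tends to zero if $\langle\alpha_i,u\rangle>0$, and the first does otherwise. This proves the claim. Q.E.D.

We use Hironaka's theorem [14] in the following form. Let $X$ be an irreducible real algebraic set, and let $F$ be a polynomial that vanishes on its singular locus but not on all of $X$. Then there is a proper regular map from a nonsingular variety to $X$ which is an isomorphism over $\{F\ne0\}$. Near each point of that variety, in suitable semialgebraic analytic coordinates, the pullback of $F$ is a monomial times a nonvanishing analytic function. Every factor of $F$ then has the same form.

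**A3. Lemma.** *If no monomial cell at $\hat y$ is bad, then condition (ii) of Theorem 20 holds at $\hat y$.*

*Proof.* We may assume that $W$ is nonempty. Let $\Gamma$ be the graph over $W$ of the functions $y_p$ and $b_i=A_i/(1+A_i)$. It is a bounded semialgebraic set of pure dimension $d$.

Apply Hironaka's theorem to each irreducible component $X$ of its Zariski closure. Include among the factors of $F$ the functions $y_i-\hat y_i$, $b_i$ and $1-b_i$, none of which vanishes identically on $X$. Include also those polynomials in a description of $\Gamma$ that do not vanish identically on $X$.

The points over $\overline\Gamma\cap\{y=\hat y\}$ form a compact set. In a small coordinate cube centered at any one of them,
$$y_i-\hat y_i=s^{\alpha_i}U_i(s),\qquad A_i=s^{-\beta_i}V_i(s),$$
with $U_i,V_i$ analytic and nonvanishing. Here $\alpha_i\ne0$, because $y=\hat y$ at the center. Choose $j(i)$ so that the corresponding entry of $\alpha_i$ is positive. Take the cube so small that $|s_j\,\partial_j\log|U_i||\le\frac12$ for all $i,j$.

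On each open orthant of the cube the map is injective, and the polynomials describing $\Gamma$ have constant signs. Thus the orthant maps either into $\Gamma$ or into its complement. In the first case it gives a monomial cell, after reflections of the coordinates. By properness, finitely many such cells cover a dense subset of the part of $W$ where $y$ is near $\hat y$.

None of these cells is bad. So there is $\theta\in(0,1)$ such that, in each cell and for every $u\in(0,\infty)^d$, some $i$ satisfies $\langle\beta_i,u\rangle\le(1-\theta)\langle\alpha_i,u\rangle$. Take $u_j=-\log s_j$. By (23), at every point of these cells some $i$ satisfies
$$A_i\le C_2|y_i-\hat y_i|^{\theta-1}.$$
This gives (21) on the cells. By continuity and homogeneity in $v$, it holds for all $v$ at every $x$ near $\hat y'$ near which $h$ is $C^2$ and at which $y_i(x)\ne\hat y_i$ for all $i$. Q.E.D.
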